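\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\title{\textbf{Graph approximations to the Neumann spectrum at the optimal rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{abstract}
Consider a compact Riemannian manifold with boundary, with bounds on the sectional curvature, the second fundamental form and the injectivity radius. We prove that for small $\rho\ge 6\varepsilon$, the proximity graph of radius $\rho$ on any $\varepsilon$-net carries nonnegative symmetric weights whose graph Laplacian approximates each Neumann eigenvalue with error $O(\rho^2)$. The choice $\rho=6\varepsilon$ gives $O(\varepsilon^2)$, where the estimates of Burago--Ivanov--Kurylev and of Lu, for other weights, give $O(\sqrt{\varepsilon})$. Our weights can be computed from the distances between net points and their distances to the boundary. In the worst case, no method based on these data has a better rate.
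\end{abstract}

\maketitle

\section{Introduction}

Spectral methods for point clouds join nearby points by weighted edges and use the Laplacian of the resulting graph in place of the Laplace--Beltrami operator of the manifold on which the points lie. Their accuracy depends on the fineness $\varepsilon$ of the point cloud and on the radius $\rho$ within which points are joined. A basic question is how well the spectrum of the manifold can be recovered in this way from a cloud of given fineness.

For random samples this question has a large literature; see \cite{BN,TGHS,CT,AV}, and \cite{PH} for manifolds with boundary. For an arbitrary $\varepsilon$-net there are no cancellations due to independence. In that setting D.~Burago, S.~Ivanov and Y.~Kurylev \cite{BIK} obtained the eigenvalue error $O(\rho+\varepsilon/\rho)$ on closed manifolds. J.~Lu \cite[Theorem 1]{Lu} treated manifolds with boundary by adding interactions along reflected geodesics, and proved for the Neumann eigenvalues that
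\begin{equation}\label{Lu}
|\lambda_k(\Gamma)-\lambda_k(M)|\le C\Big(\rho+\frac{\varepsilon}{\rho}+\rho\lambda_k(M)^{\frac n2+1}\Big)\lambda_k(M)+C\rho
\end{equation}
when $\rho$ is below a threshold depending on $\lambda_k(M)$. Recently S.~Audet-Beaumont \cite[Theorem 3]{AB} reached the same order with a boundary correction that uses distances to the boundary instead of reflections. The Dirichlet problem for cylindrical boundaries is studied in \cite{Bh}. The estimates of \cite{BIK,Lu,AB} give at best $O(\sqrt\varepsilon)$. They require $\rho/\varepsilon\to\infty$, and the constructions take the volumes of cells around the net points as input.

Second order accuracy is classical for finite elements on regular meshes \cite{SF}, whose matrices need not be graph Laplacians with nonnegative weights. For triangulated manifolds see \cite{DP,Au}. Finite volumes on Voronoi cells do have nonnegative weights. They were studied on closed manifolds in \cite{GLW}, and a second order estimate for the Poisson equation on convex polygons was proved in \cite{O}.

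In this paper we keep the proximity graph and change its weights. This removes the term $\varepsilon/\rho$ from (\ref{Lu}) and replaces $\rho$ by $\rho^2$, on a larger class of manifolds. No mesh, no volume data and no convexity of the boundary are needed. We also show that the resulting rate $\varepsilon^2$ cannot be improved. We make no new claim about the particular operator of \cite{Lu}, and we do not treat the glued spaces considered there.

\begin{definition}\label{class}
Let $M$ be a compact connected Riemannian manifold of dimension $n\ge2$ with smooth, possibly empty, boundary. Let $d$ be its intrinsic distance and $t(x)=d(x,\partial M)$, with $t=\infty$ if $\partial M=\emptyset$. We write $M\in\mathcal M_n(K,i_0)$ if:\\
(1) the sectional curvatures of $M$ and the second fundamental form of $\partial M$ are bounded in norm by $K$;\\
(2) $\exp_x$ is a diffeomorphism on the open ball of radius $\min\{i_0,t(x)\}$ for every interior point $x$, boundary normal coordinates exist on $\{t<i_0\}$, and $\partial M$ has injectivity radius at least $i_0$.
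\end{definition}

This is the class of \cite{Lu} without the bounds on the diameter and on the derivative of the curvature tensor.

Let $X=\{x_i\}_{i=1}^N$ be an $\varepsilon$-net in $M$. Its points may cluster and may lie on $\partial M$. We write $d_{ij}=d(x_i,x_j)$, $t_i=t(x_i)$, and $u_i=u(x_i)$ for a function $u$ on $X$. Throughout the paper
$$\rho\ge6\varepsilon,\qquad r=\rho/3,$$
and $\Gamma$ is the graph on $X$ in which $x_i,x_j$ are joined when $d_{ij}<\rho$. To compensate for clustering we use a rough measure on $X$.

\begin{definition}\label{admissible}
Positive numbers $a_1,\dots,a_N$ are $A$-admissible if for every $x\in M$,
$$\sum_{j:\,d(x,x_j)\le r}a_j\ge1,\qquad \sum_{j:\,d(x,x_j)\le 10r}a_j\le A.$$
\end{definition}

\begin{remark}\label{examples}
For small $\rho$, each of the following choices is admissible with $A=A(n)$, by the inequality $\varepsilon\le r/2$ and the volume bounds (\ref{volume}) below.\\
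(a) Take a maximal $r/4$-separated subset of $X$, group each vertex with a nearest point of this subset, and let $1/a_i$ be the size of the group of $x_i$. This uses only the edge lengths of $\Gamma$.\\
(b) As in \cite{BIK,Lu}, suppose $M$ is partitioned into sets $V_i\subset B_\varepsilon(x_i)$ of volumes $\mu_i>0$. Take $a_i=2^{n+2}\mu_i/(\nu_nr^n)$, where $\nu_n$ is the volume of the Euclidean unit ball.
\end{remark}

Given a nonempty set of indices $J$ and numbers $\sigma_j\ge0$, $j\in J$, let $\tau$ be the unique solution of $\sum_{j\in J}a_j(\tau-\sigma_j)_+^2=1$, and put
\begin{equation}\label{formula}
s_i=(\tau-\sigma_i)_+,\qquad p_i=a_is_i^2,\qquad c_{ij}=\frac{4}{r^2}\,\frac{a_is_i\,a_js_j}{\sum_{l\in J}a_ls_l}.
\end{equation}
With $J=\{1,\dots,N\}$ and $\sigma_j=d(x,x_j)^2/r^2$, these are functions of $x\in M$, and the $p_i$ form a partition of unity. We define the graph Laplacian by
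\begin{equation}\label{laplacian}
\Delta_\Gamma u(x_i)=\frac1{m_i}\sum_{j:\,d_{ij}<\rho}w_{ij}(u_j-u_i),\qquad m_i=\int_Mp_i,\quad w_{ij}=\int_Mc_{ij}.
\end{equation}
It is self-adjoint for the inner product $\sum m_iu_iv_i$. Let $0=\lambda_0(\Gamma)\le\lambda_1(\Gamma)\le\cdots$ be the eigenvalues of $-\Delta_\Gamma$, and $0=\lambda_0(M)<\lambda_1(M)\le\cdots$ the Neumann eigenvalues of $-\Delta_M$. A function $u$ on $X$ is extended to $M$ by $Iu=\sum_iu_ip_i$.

\begin{theorem}\label{main}
There are $\rho_0,C>0$, depending only on $n,K,i_0,A$, with the following property. Let $M\in\mathcal M_n(K,i_0)$, let $X$ be a finite $\varepsilon$-net, let $6\varepsilon\le\rho\le\rho_0$, and let $(a_i)$ be $A$-admissible. Then for every $0\le k\le N-1$,
\begin{equation}\label{estimate}
|\lambda_k(\Gamma)-\lambda_k(M)|\le C\rho^2\big(1+\lambda_k(M)\big)\lambda_k(M).
\end{equation}
Moreover, let $u$ be a unit eigenvector for $\lambda_k(\Gamma)$, and let $\gamma\in(0,1]$ be at most the distance from $\lambda_k(M)$ to the Neumann eigenvalues different from it. Then $|\,\|Iu\|_{L^2}-1|\le C_k\rho^2$, and the $L^2$-distance from $Iu$ to the eigenspace of $\lambda_k(M)$ is at most $C_k\rho/\gamma$. Here $C_k$ depends in addition on $\lambda_k(M)$.
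\end{theorem}

\begin{remark}\label{piecewise}
For the choice (b) above, the bound $C_k\rho/\gamma$ also holds for the piecewise constant function $P^*u=\sum u_i1_{V_i}$ used in \cite{Lu}.
\end{remark}

With $\rho=6\varepsilon$ the eigenvalue error is $O(\varepsilon^2)$. If the net is also $\varepsilon$-separated, the degrees of $\Gamma$ are then bounded in terms of $n$. Note that $\rho_0$ does not depend on $k$, and the power of $\lambda_k(M)$ does not depend on the dimension.

The integrals in (\ref{laplacian}) refer to the manifold, which in applications is unknown. They can be replaced by Euclidean integrals determined by finitely many distances.

\begin{theorem}\label{main2}
Under the same assumptions, Theorem \ref{main} remains true when $m_i,w_{ij}$ are replaced by the weights $m_i'>0$, $w'_{ij}=w'_{ji}\ge0$ of Definition \ref{model}. Apart from $n$, $\rho$ and $(a_i)$, these weights depend only on the numbers $t_j$ and on the distances $d_{jl}$ smaller than $2\rho$. The graph $\Gamma$ being given, it suffices to know the $d_{jl}$ up to an error $\rho^3$ and the $t_j$ up to an error $\rho^2$.
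\end{theorem}

Together with Remark \ref{examples}(a), this recovers each eigenvalue up to $O(\varepsilon^2)$ from the numbers $d_{ij}$ and $t_i$. One cannot do better over the class, even if the volumes $\mu_i$ are supplied as well.

\begin{theorem}\label{main3}
For every $n\ge2$ there are $K,i_0,D,c>0$ with the following property. For every sufficiently small $\varepsilon$ there are two flat manifolds with boundary $M,M'\in\mathcal M_n(K,i_0)$ of diameter at most $D$, with $\varepsilon$-nets and partitions as in Remark \ref{examples}(b), such that all the numbers $d_{ij}$, $t_i$, $\mu_i$ are the same for $M$ and $M'$, while
$$\lambda_1(M)-\lambda_1(M')\ge c\,\varepsilon^2.$$
\end{theorem}

These manifolds also belong to the smaller class used in \cite{Lu}.

\subsection*{Ideas of the proof}

As in \cite{BIK,Lu}, we compare Rayleigh quotients through a discretization map and an interpolation map. The gain comes from two exact identities. With $q_i=\frac12d(\cdot,x_i)^2$, they read
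$$\nabla p_i=\sum_jc_{ij}(\nabla q_j-\nabla q_i),\qquad \sum_ip_i\nabla q_i=\nabla\psi,\quad\text{where }0\le\psi\le r^2.$$
In Euclidean space, integrating the first identity shows that $\Delta_\Gamma$ annihilates linear functions, however irregular the net is. The second identity says that the first order error of interpolation is a gradient of a function of size $r^2$. The discrete energy density is wrong pointwise by a term of order one, but two integrations by parts and the Bochner formula reduce the integral of this term to $O(r^2)$. The Neumann condition controls the boundary terms, so no reflection is needed. The remaining errors have relative size $r^2$ in the interior, and relative size $r$ in a boundary layer of width about $r$.

The ingredients of (\ref{formula}) have appeared elsewhere. For $a_i=1$ the map $\sigma\mapsto p$ is, up to sign and scale, the $1.5$-entmax map of \cite{PNM}, where its Jacobian is computed. The $p_i$ can be viewed as smoothed Voronoi cells, and (\ref{laplacian}) as a smoothed finite volume scheme. The Gaussian analogue of the first identity in Euclidean space was used for particle models of fluids in \cite{FCD}. For us, the smoothing makes the weights Lipschitz functions of the squared distances, which leads to Theorem \ref{main2}.

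Section 2 contains the geometric estimates, and Section 3 the proof of Theorem \ref{main}. In Section 4 we construct the weights from distances. Theorems \ref{main2} and \ref{main3} are proved in Section 5.

\section{Manifolds with boundary}

Let $M\in\mathcal M_n(K,i_0)$. In Sections 2--4, the constants $C,c>0$ and those implied by $O(\cdot)$ depend only on $n,K,i_0,A$, and $r$ is small in terms of these parameters. For functions and tensors on $M$, $\|\cdot\|$ is the $L^2(M)$ norm. We measure the deviation from flat geometry at scale $r$ by
$$\kappa(x)=r^2+r\,e^{-t(x)/r}.$$
Then $\kappa\le2r$, and $\kappa(x)\le e^{10}\kappa(y)$ whenever $d(x,y)\le10r$. For $z\in M$ consider the convex set
$$\Omega_z=\{y\in\mathbb R^n:\ |y|<9r,\ y^n\ge-t(z)\}.$$

\begin{lemma}\label{chart}
For every $z\in M$ there are an open set $U_z$ with $B_{8r}(z)\subset U_z\subset B_{10r}(z)$, a diffeomorphism $\phi:U_z\to\Omega_z$ with $\phi(z)=0$, and a smooth orthonormal frame $E_1,\dots,E_n$ on $U_z$, such that
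\begin{equation}\label{frame}
|d\phi^\alpha(E_\beta)-\delta_{\alpha\beta}|\le C\kappa(z),\qquad|\nabla E_\alpha|\le C\kappa(z)/r.
\end{equation}
If $t(z)\le10r$, then $\phi^n=t-t(z)$. The Jacobian of $\phi$ is $1+O(\kappa(z))$, and
\begin{equation}\label{distance}
d(x,x')=|\phi(x)-\phi(x')|+O(r\kappa(z))\quad\text{for }x,x'\in B_{4r}(z).
\end{equation}
\end{lemma}

\begin{proof}
If a vector field $E$ is parallel along each geodesic $\zeta$ of a family with variation field $V$, then
\begin{equation}\label{commute}
\nabla_{\dot\zeta}\nabla_VE=R(\dot\zeta,V)E.
\end{equation}
Suppose $t(z)>10r$. Take normal coordinates at $z$ and the radially parallel frame. The Jacobi equation gives $d\phi^\alpha(E_\beta)=\delta_{\alpha\beta}+O(r^2)$, and integrating (\ref{commute}) from $z$ gives $|\nabla E_\alpha|\le Cr$.

Suppose $t(z)\le10r$, so that $\kappa(z)\ge cr$. Let $\pi$ be the projection of the collar onto $\partial M$. The curvature of $\partial M$ is bounded by the Gauss equation, so the previous construction gives coordinates $\phi'$ and a frame on $\partial M$ around $\pi(z)$. Put $\phi=(\phi'\circ\pi,\,t-t(z))$. Complete the frame by the inward normal, and extend it by parallel transport along normal geodesics; thus $E_n=\nabla t$. For $\beta<n$, let $V$ be the variation field of normal geodesics with $V(0)=E_\beta$. It is a Jacobi field with $|V'(0)|\le K$, so $V=E_\beta+O(r)$ for $t\le19r$. Since $d\phi(V)$ is constant along the geodesic, the first bound in (\ref{frame}) follows. The field $\nabla_VE_\alpha$ is bounded at $t=0$ by the Gauss and Weingarten formulas, and it stays bounded by (\ref{commute}). Together with $\nabla_{E_n}E_\alpha=0$, this gives the second bound.

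In both cases let $U_z=\phi^{-1}(\Omega_z)$. By (\ref{frame}), $\phi$ changes lengths and volumes by factors $1+O(\kappa(z))$. The two inclusions follow, because $\Omega_z$ is convex and a curve leaving $U_z$ must reach $|\phi|=9r$. A shortest path between points of $B_{4r}(z)$ stays in $B_{8r}(z)$, which gives (\ref{distance}).
\end{proof}

Applying the lemma with $s$ in place of $r$, we get for all small $s$
\begin{equation}\label{volume}
\tfrac14\nu_ns^n\le\vol(B_s(z))\le2\nu_ns^n.
\end{equation}
The Poincar\'e inequality for convex Euclidean domains gives
\begin{equation}\label{poincare}
\int_{U_z}|h-\bar h|^2\le Cr^2\int_{U_z}|\nabla h|^2,
\end{equation}
where $\bar h$ is the mean of $h$ over $U_z$.

Near a nonconvex boundary, the Hessian of the squared distance can be unbounded. The next lemma provides a smooth substitute for its gradient. We use the following regularity result \cite{AA,ABB}. A unit speed shortest path $\zeta$ in a manifold with smooth boundary is $C^1$ with Lipschitz velocity, and almost everywhere its acceleration is either zero or the normal vector $\mathrm{II}(\dot\zeta,\dot\zeta)$.

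\begin{lemma}\label{field}
Let $q_z=\frac12d(\cdot,z)^2$ and $Y_z=\sum_\alpha\phi^\alpha E_\alpha$. Then almost everywhere in $B_{4r}(z)$,
$$|\nabla Y_z-\mathrm{Id}|\le C\kappa(z),\qquad|\nabla q_z-Y_z|\le Cr\kappa(z).$$
\end{lemma}

\begin{proof}
The first bound follows from (\ref{frame}) and $|\phi|<9r$. If $t(z)>10r$, then $\nabla q_z=Y_z$ by the Gauss lemma. Otherwise, let $x$ be an interior point at which $d(\cdot,z)$ is differentiable, and let $\zeta:[0,\ell]\to M$ be a unit speed shortest path from $z$ to $x$. Then $\nabla q_z(x)=\ell\dot\zeta(\ell)$. The acceleration of $\zeta$ and $\nabla E_\alpha$ are bounded, so $\langle\dot\zeta,E_\alpha\rangle$ varies by $O(r)$ along $\zeta$. Hence
$$\phi^\alpha(x)=\int_0^\ell d\phi^\alpha(\dot\zeta)=\ell\langle\dot\zeta(\ell),E_\alpha\rangle+O(r^2).$$
In this case $r^2\le Cr\kappa(z)$, which finishes the proof.
\end{proof}

We call $f\in C^\infty(M)$ a \emph{Neumann function} if its normal derivative vanishes on $\partial M$. For such $f$ put
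$$\N(f)=\|\nabla f\|^2+\|\Delta f\|^2,\qquad\N^+(f)=\|\nabla f\|^2+\|\nabla f\|\,\|\nabla\Delta f\|.$$
Integration by parts shows that $\N\le\N^+$. If $\mathcal F_\lambda$ denotes the span of the eigenfunctions with eigenvalues at most $\lambda$, then
\begin{equation}\label{band}
\N^+(f)\le(1+\lambda)\|\nabla f\|^2\quad\text{for }f\in\mathcal F_\lambda.
\end{equation}
The following estimates are standard; compare \cite[Lemma 3.3]{AB}.

\begin{lemma}\label{trace}
For $h\in H^1(M)$ and every Neumann function $f$,
$$\int_M\kappa h^2\le Cr^2(\|h\|^2+\|\nabla h\|^2),$$
$$\|\nabla^2f\|^2+\int_{\partial M}|\nabla f|^2+r^{-2}\int_M\kappa|\nabla f|^2\le C\N(f).$$
\end{lemma}

\begin{proof}
On a collar $\{t\le c\}$ the volume element is comparable to the product one. The fundamental theorem of calculus along normal geodesics gives
\begin{equation}\label{level}
\int_{\{t=s\}}h^2\le C\|h\|(\|h\|+\|\nabla h\|),\qquad0\le s\le c.
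\end{equation}
Multiply by $re^{-s/r}$ and integrate in $s$. Since $\kappa\le Cr^2$ outside the collar, the first estimate follows.

Let $\vec n$ be the outer normal. Differentiating $\langle\nabla f,\vec n\rangle=0$ in the tangential direction $\nabla f$ gives
\begin{equation}\label{normal}
|\nabla^2f(\nabla f,\vec n)|\le K|\nabla f|^2\quad\text{on }\partial M.
\end{equation}
The integrated Bochner formula therefore yields
$$\|\nabla^2f\|^2\le\|\Delta f\|^2+C\|\nabla f\|^2+K\int_{\partial M}|\nabla f|^2.$$
Apply (\ref{level}) to $h=|\nabla f|$ and absorb the Hessian on the left. This bounds the first two terms of the second estimate. The third is bounded by the first estimate with the same $h$.
\end{proof}

\section{Proof of Theorem \ref{main}}

In preparation for Theorem \ref{main2}, we allow a perturbation of the weights. Let $m_i'$ and $w'_{ij}=w'_{ji}\ge0$ be weights on the vertices and edges of $\Gamma$ such that
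\begin{equation}\label{close}
|m_i'-m_i|\le C_1\kappa(x_i)\,a_ir^n,\qquad|w'_{ij}-w_{ij}|\le C_1\kappa(x_i)\,a_ia_jr^{n-2}.
\end{equation}
In this section $\Delta_\Gamma$ and $\lambda_k(\Gamma)$ refer to the primed weights, and all constants may depend on $C_1$. Theorem \ref{main} is the case $C_1=0$.

We write $U_i,q_i,Y_i$ for the objects of Section 2 at $z=x_i$, and put $\xi_{ij}=\nabla q_j-\nabla q_i$.

\begin{lemma}\label{partition}
(1) The functions $p_i$ and $c_{ij}$ vanish outside $B_{\sqrt2r}(x_i)$, and
$$p_i\le4a_i,\qquad c\,r^{-2}p_ip_j\le c_{ij}\le32r^{-2}a_ia_j.$$
Moreover $p_i\ge ca_i$ on $B_{cr}(x_i)$, and $ca_ir^n\le m_i\le Ca_ir^n$.\\
(2) The $p_i$ are Lipschitz, and there is a Lipschitz function $\psi$ with $0\le\psi\le r^2$ such that almost everywhere
\begin{equation}\label{identities}
\nabla p_i=\sum_jc_{ij}\xi_{ij},\qquad\sum_ip_i\nabla q_i=\nabla\psi.
\end{equation}
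\end{lemma}

\begin{proof}
(1) The first condition in Definition \ref{admissible} gives $\tau\le2$. Hence $s_i\le2$, and $s_i=0$ where $\sigma_i\ge2$. Put $b=\sum_ja_js_j$. From $\sum a_js_j^2=1$ and the second condition we get $\frac12\le b\le2A$ and $\tau\ge A^{-1/2}$. The displayed bounds follow, the lower one because $p_ip_j\le4a_is_ia_js_j=r^2b\,c_{ij}$. Where $\sigma_i\le\frac12A^{-1/2}$ we have $p_i\ge a_i/(4A)$. The bounds on $m_i$ now follow from (\ref{volume}).

(2) As $b>0$, the implicit function theorem shows that $\tau$ and $p_i$ are $C^1$ functions of the Lipschitz functions $\sigma_j=2q_j/r^2$. Thus $\nabla p_i=2a_is_i(\nabla\tau-\nabla\sigma_i)$ almost everywhere. These vectors sum to zero, so $\nabla\tau=b^{-1}\sum_ja_js_j\nabla\sigma_j$. Substituting this gives the first identity. Now let
$$\psi=\frac{r^2}{2}\Big(\tau-\frac13\sum_ja_js_j^3\Big).$$
Since $0\le\sum a_js_j^3\le\tau\le2$, we have $0\le\psi\le r^2$. Finally,
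$$\nabla\psi=\frac{r^2}2\Big(\nabla\tau-\sum_jp_j(\nabla\tau-\nabla\sigma_j)\Big)=\sum_jp_j\nabla q_j.\qedhere$$
\end{proof}

In particular $w_{ij}=0$ unless $d_{ij}<2\sqrt2r<\rho$. Also $|\xi_{ij}|\le3r$ where $c_{ij}\ne0$, and therefore
\begin{equation}\label{sums}
\sum_jc_{ij}\le\frac{Ca_i}{r^2},\qquad\sum_{i,j}c_{ij}|\xi_{ij}|^2\le C,\qquad\sum_i|\nabla p_i|\le\frac Cr,\qquad|\nabla\psi|\le2r.
\end{equation}
For a function $u$ on $X$, define its norm, energy density and energy by
$$\|u\|_m^2=\sum_im_iu_i^2,\qquad e(u)=\sum_{i<j}c_{ij}(u_i-u_j)^2,\qquad\E(u)=\int_Me(u)=\sum_{i<j}w_{ij}(u_i-u_j)^2.$$
We define $\|u\|_{m'}$ and $\E'(u)$ in the same way from the primed weights, and write $\langle u,v\rangle_m$, $\E(u,v)$, etc., for the bilinear forms. The numbers $\lambda_k(\Gamma)$ are the min-max values of $\E'(u)/\|u\|_{m'}^2$.

By (\ref{identities}) and $\sum p_i=1$,
\begin{equation}\label{gradI}
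\nabla Iu=\sum_{i<j}c_{ij}(u_i-u_j)\xi_{ij},
\end{equation}
\begin{equation}\label{variance}
\sum_ip_iu_i^2-(Iu)^2=\sum_ip_i(u_i-Iu)^2=\sum_{i<j}p_ip_j(u_i-u_j)^2\le Cr^2e(u).
\end{equation}
The Cauchy--Schwarz inequality and (\ref{sums}) give $|\nabla Iu|^2\le C_0e(u)$, for a constant $C_0\ge1$ which we now fix. After integration,
\begin{equation}\label{interpolation}
\|\nabla Iu\|^2\le C_0\E(u),\qquad0\le\|u\|_m^2-\|Iu\|^2\le Cr^2\E(u).
\end{equation}

The next lemma controls the effect of the perturbation (\ref{close}).

\begin{lemma}\label{perturbation}
For $\omega=1$ and for $\omega=\kappa$,
\begin{equation}\label{domination}
r^{n-2}\sum_{i,j:\,d_{ij}<\rho}\omega(x_i)\,a_ia_j(u_i-u_j)^2\le C\int_M\omega\,e(u).
\end{equation}
Moreover,
$$|\E'(u)-\E(u)|\le C\int_M\kappa\,e(u)\le Cr\E(u),\qquad\big|\|u\|_{m'}^2-\|u\|_m^2\big|\le Cr^2\big(\|u\|_m^2+\E(u)\big).$$
\end{lemma}

\begin{proof}
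The ball $B_{cr}(x_i)$, on which $p_i\ge ca_i$, fills a definite fraction of $U_i$. So (\ref{poincare}) applied to $u_i-Iu$ gives
$$a_i\int_{U_i}(u_i-Iu)^2\le C\int_Mp_i(u_i-Iu)^2+Ca_ir^2\int_{U_i}|\nabla Iu|^2.$$
Multiply by $\omega(x_i)$, which is comparable to $\omega$ on $U_i$, and sum over $i$. By (\ref{variance}) and $\sum a_i1_{U_i}\le A$,
$$\sum_i\omega(x_i)\,a_i\int_{U_i}(u_i-Iu)^2\le Cr^2\int_M\omega\,e(u).$$
If $d_{ij}<\rho$, then $B_r(x_i)\subset U_i\cap U_j$, and hence
$$r^n(u_i-u_j)^2\le C\int_{U_i}(u_i-Iu)^2+C\int_{U_j}(u_j-Iu)^2.$$
The last two inequalities and admissibility imply (\ref{domination}). With (\ref{close}) this gives the estimate for $\E'$. By (\ref{close}), Lemma \ref{partition}(1) and (\ref{variance}), the difference of the squared norms is at most
$$C\sum_i\kappa(x_i)m_iu_i^2\le C\int_M\kappa\sum_ip_iu_i^2\le C\int_M\kappa\,(Iu)^2+Cr^3\E(u).$$
It remains to apply Lemma \ref{trace} and (\ref{interpolation}).
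\end{proof}

Note also that $m_i'=(1+O(r))m_i>0$ and $\sum_jw'_{ij}\le Ca_ir^{n-2}$. Consequently
\begin{equation}\label{top}
0\le\lambda_k(\Gamma)\le Cr^{-2}\quad\text{for all }k.
\end{equation}

\subsection*{Upper bound for $\lambda_k(\Gamma)$}

We discretize a function by evaluating a local affine approximation of it, so that no pointwise bounds on eigenfunctions are needed. Let $f\in C^\infty(M)$, and let $\phi,E_\alpha$ be the chart and frame at $x_i$. Let $b_\alpha$ be the mean of $E_\alpha f$ over $U_i$. Choose $b_0$ so that $\ell_i=b_0+\sum_\alpha b_\alpha\phi^\alpha$ has the same mean over $U_i$ as $f$, and put
$$Qf(x_i)=\ell_i(x_i)=b_0.$$
The map $Q$ is linear. Define functions $R_i$ and $g_{ij}$ almost everywhere on $M$ by
\begin{equation}\label{taylor}
Qf(x_i)=f-\langle\nabla f,\nabla q_i\rangle+R_i,\qquad g_{ij}=\langle\nabla f,\xi_{ij}\rangle.
\end{equation}

\begin{lemma}\label{remainder}
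For every Neumann function $f$,
$$\int_M\sum_ip_iR_i^2\le Cr^4\N(f),\qquad\int_M\sum_{i<j}c_{ij}(R_i-R_j)^2\le Cr^2\N(f).$$
\end{lemma}

\begin{proof}
Let $H_i$ be the $L^2(U_i)$ norm of $|\nabla f|+|\nabla^2f|$. Since $|\nabla E_\alpha|\le C$, (\ref{poincare}) gives $\|E_\alpha f-b_\alpha\|_{L^2(U_i)}\le CrH_i$. By (\ref{frame}) it follows that $\|\nabla(f-\ell_i)\|_{L^2(U_i)}\le CrH_i$. A second use of (\ref{poincare}) gives $\|f-\ell_i\|_{L^2(U_i)}\le Cr^2H_i$. By Lemma \ref{field}, on $B_{2r}(x_i)$ we have
$$R_i=(\ell_i-f)+\sum_\alpha(E_\alpha f-b_\alpha)\phi^\alpha+O(r^2|\nabla f|).$$
Using $\sum a_i1_{U_i}\le A$ and Lemma \ref{trace}, we obtain
$$\sum_ia_i\int_{B_{2r}(x_i)}R_i^2\le Cr^4\sum_ia_iH_i^2\le Cr^4\N(f).$$
Both estimates now follow from Lemma \ref{partition}(1) and (\ref{sums}).
\end{proof}

The following lemma contains the main cancellation.

\begin{lemma}\label{key}
For every Neumann function $f$, the quantity $T=\int_M\sum_{i<j}c_{ij}g_{ij}^2$ satisfies
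$$\big|T-\|\nabla f\|^2\big|\le Cr^2\N^+(f).$$
\end{lemma}

\begin{proof}
By the first identity in (\ref{identities}) and the antisymmetry of $g_{ij}$,
$$T=-\sum_i\int_M\langle\nabla p_i,\nabla f\rangle\langle\nabla q_i,\nabla f\rangle.$$
Replace $\nabla q_i$ by $Y_i$. By Lemma \ref{field}, (\ref{sums}) and Lemma \ref{trace}, the error is at most $C\int\kappa|\nabla f|^2\le Cr^2\N(f)$. The field $\langle Y_i,\nabla f\rangle\nabla f$ is smooth near the support of $p_i$ and tangent to $\partial M$. Integration by parts therefore gives
$$T=\sum_i\int_Mp_i\big(\langle\nabla_{\nabla f}Y_i,\nabla f\rangle+\langle Y_i,Z\rangle\big)+O(r^2\N(f)),$$
where $Z=(\Delta f)\nabla f+\nabla_{\nabla f}\nabla f$. By Lemma \ref{field} and the second identity in (\ref{identities}),
$$\sum_ip_i\nabla Y_i=\mathrm{Id}+O(\kappa),\qquad\sum_ip_iY_i=\nabla\psi+O(r^2).$$
Since $\int|Z|\le C\N(f)$ by Lemma \ref{trace}, we arrive at
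$$T=\|\nabla f\|^2+\int_M\langle\nabla\psi,Z\rangle+O(r^2\N(f)).$$
We integrate by parts once more and use $0\le\psi\le r^2$:
$$\Big|\int_M\langle\nabla\psi,Z\rangle\Big|\le r^2\int_M|\operatorname{div}Z|+r^2\int_{\partial M}|\langle Z,\vec n\rangle|.$$
By (\ref{normal}), $|\langle Z,\vec n\rangle|\le K|\nabla f|^2$ on $\partial M$. By the Bochner formula,
$$\operatorname{div}Z=(\Delta f)^2+2\langle\nabla\Delta f,\nabla f\rangle+|\nabla^2f|^2+\operatorname{Ric}(\nabla f,\nabla f).$$
Lemma \ref{trace} now bounds both integrals on the right by $C\N^+(f)$.
\end{proof}

\begin{lemma}\label{consistency}
Let $f$ be a Neumann function, $h\in C^\infty(M)$, and let $v$ be a function on $X$. Then:
\begin{enumerate}
\item $\|IQf-f\|\le2r\|\nabla f\|+Cr^2\N(f)^{1/2}$;
\item $|\int_Mh\,(IQf-f)|\le Cr^2\big(\|\nabla h\|\|\nabla f\|+\|h\|\N(f)^{1/2}\big)$;
\item $|\int_M\langle\nabla f,\nabla(IQf-f)\rangle|\le Cr^2\N^+(f)$;
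\item $|\E(Qf,v)-\int_M\langle\nabla f,\nabla Iv\rangle|\le Cr\N(f)^{1/2}\E(v)^{1/2}$;
\item $\E(Qf)\le C\N(f)$ and $\int_M\kappa\,e(Qf)\le Cr^2\N(f)$;
\item $|\E(Qf)-\|\nabla f\|^2|\le Cr^2\N^+(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{taylor}) and (\ref{identities}),
$$IQf-f=-\langle\nabla f,\nabla\psi\rangle+\sum_ip_iR_i.$$
The last sum has norm at most $Cr^2\N(f)^{1/2}$ by Jensen's inequality and Lemma \ref{remainder}. This proves (1). It also proves (2), because the Neumann condition gives
$$-\int_Mh\langle\nabla f,\nabla\psi\rangle=\int_M\psi\big(\langle\nabla h,\nabla f\rangle+h\Delta f\big).$$
Statement (3) is (2) with $h=-\Delta f$.

For $u=Qf$, (\ref{taylor}) gives $u_i-u_j=g_{ij}+R_i-R_j$. By (\ref{gradI}),
\begin{equation}\label{pairing}
\sum_{i<j}c_{ij}\,g_{ij}(v_i-v_j)=\langle\nabla f,\nabla Iv\rangle.
\end{equation}
So (4) follows from Lemma \ref{remainder} and the Cauchy--Schwarz inequality. Next, (\ref{sums}) gives $e(u)\le C|\nabla f|^2+2\sum_{i<j}c_{ij}(R_i-R_j)^2$, and (5) follows from Lemmas \ref{trace} and \ref{remainder}. Finally, we have
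$$(u_i-u_j)^2=2g_{ij}(u_i-u_j)-g_{ij}^2+(R_i-R_j)^2.$$
By (\ref{pairing}) and Lemma \ref{remainder} this yields
$$\E(Qf)=2\int_M\langle\nabla f,\nabla IQf\rangle-T+O(r^2\N(f)),$$
and (6) follows from (3) and Lemma \ref{key}.
\end{proof}

Let $f_0,f_1,\dots$ be orthonormal Neumann eigenfunctions for $\lambda_0(M),\lambda_1(M),\dots$. For the rest of the section fix $k\le N-1$ and put
$$\lambda=\lambda_k(M),\qquad\eta=r^2(1+\lambda).$$

\begin{lemma}\label{upper}
If $\eta\le c$, then $\lambda_k(\Gamma)\le(1+C\eta)\lambda$.
\end{lemma}

\begin{proof}
Let $f\in\operatorname{span}\{f_0,\dots,f_k\}$. By Lemma \ref{consistency}(5),(6), Lemma \ref{perturbation} and (\ref{band}), both $\E(Qf)$ and $\E'(Qf)$ are at most $(1+C\eta)\lambda\|f\|^2$. By (\ref{interpolation}) and Lemma \ref{consistency}(2) with $h=f$,
$$\|Qf\|_m^2\ge\|IQf\|^2\ge\|f\|^2+2\int_Mf\,(IQf-f)\ge(1-C\eta)\|f\|^2.$$
Lemma \ref{perturbation} then gives $\|Qf\|_{m'}^2\ge(1-C\eta)\|f\|^2$. Thus $Q$ is injective on this $(k+1)$-dimensional space, and the min-max principle applied to its image gives the claim.
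\end{proof}

\subsection*{Lower bound for $\lambda_k(\Gamma)$}

In \cite{BIK,Lu} the interpolation map almost does not increase the energy. Ours is only known to satisfy (\ref{interpolation}), with a constant $C_0$ that need not be close to $1$. We therefore split a discrete function into the discretization of a smooth function and a remainder of high frequency, for which the loss of a constant factor is harmless.

\begin{lemma}\label{lower}
If $\eta\le c$, then $\lambda\le(1+C\eta)\lambda_k(\Gamma)$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. In the span of the first $k+1$ eigenvectors of $-\Delta_\Gamma$, choose $u\ne0$ such that $Iu$ is orthogonal to $f_0,\dots,f_{k-1}$. Let $\Pi$ be the orthogonal projection of $L^2(M)$ onto $\mathcal F_{4C_0\lambda}$, and put
$$f=\Pi Iu,\qquad v=u-Qf.$$
Then $\lambda\|f\|^2\le\|\nabla f\|^2$, and $r^2\N^+(f)\le C\eta\|\nabla f\|^2$ by (\ref{band}).

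We first bound the energy of $u$ from below. We have $Iv=(Iu-f)-(IQf-f)$, and $Iu-f$ is orthogonal to $\Delta f$. By Lemma \ref{consistency}(3),(4),
$$|\E(Qf,v)|\le C\eta\|\nabla f\|^2+C\eta^{1/2}\|\nabla f\|\,\E(v)^{1/2}\le C\eta\|\nabla f\|^2+\tfrac18\E(v).$$
Since $e(u)\le2e(Qf)+2e(v)$, Lemma \ref{perturbation} and Lemma \ref{consistency}(5) give
$$|\E'(u)-\E(u)|\le C\eta\|\nabla f\|^2+Cr\E(v).$$
Expanding $\E(Qf+v)$ and using Lemma \ref{consistency}(6), we obtain for small $r$
\begin{equation}\label{energy}
\E'(u)\ge(1-C\eta)\|\nabla f\|^2+\tfrac12\E(v).
\end{equation}

Next we bound the norm of $u$ from above. Since $Iu-f=(1-\Pi)(Iv+IQf-f)$, Lemma \ref{consistency}(1) and (\ref{interpolation}) give
$$\|Iu-f\|^2\le\frac{2\|\nabla Iv\|^2}{4C_0\lambda}+Cr^2\|\nabla f\|^2\le\frac{\E(v)}{2\lambda}+Cr^2\|\nabla f\|^2.$$
Together with (\ref{energy}), this yields
$$\lambda\|Iu\|^2=\lambda\|f\|^2+\lambda\|Iu-f\|^2\le(1+C\eta)\|\nabla f\|^2+\tfrac12\E(v)\le(1+C\eta)\E'(u).$$
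By (\ref{interpolation}) and Lemma \ref{perturbation}, $\|u\|_{m'}^2\le(1+Cr^2)\|Iu\|^2+Cr^2\E'(u)$. Therefore
$$\lambda\|u\|_{m'}^2\le(1+C\eta)\E'(u)\le(1+C\eta)\lambda_k(\Gamma)\|u\|_{m'}^2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\eta_0>0$ be a constant such that Lemmas \ref{upper} and \ref{lower} apply when $\eta\le\eta_0$. In that range they give (\ref{estimate}). We may assume $r^2\le\eta_0/2$. If $\eta>\eta_0$, then $r^2\lambda\ge\eta_0/2$, and (\ref{top}) gives $|\lambda_k(\Gamma)-\lambda|\le C\lambda\le C\eta\lambda$. This proves (\ref{estimate}) for every $k$.

Now let $u$ be an eigenvector for $\lambda_k(\Gamma)$ with $\|u\|_{m'}=1$. Then $\E(u)\le C_k$, and (\ref{interpolation}) and Lemma \ref{perturbation} give $|\,\|Iu\|^2-1|\le C_kr^2$. Let $f$ be a finite combination of eigenfunctions with eigenvalues different from $\lambda$. We write $\approx$ for equality up to an error $C_kr(\|f\|+\|\Delta f\|)$. Then
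\begin{align*}
\int_M\langle\nabla f,\nabla Iu\rangle&\approx\E(Qf,u)\approx\E'(Qf,u)=\lambda_k(\Gamma)\langle Qf,u\rangle_{m'}\\
&\approx\lambda\langle Qf,u\rangle_m\approx\lambda\int_MIQf\cdot Iu\approx\lambda\int_Mf\,Iu.
\end{align*}
The five approximations follow, in order, from Lemma \ref{consistency}(4); the polarized form of $|\E'-\E|\le Cr\E$; (\ref{estimate}) and $m_i'=(1+O(r))m_i$; the polarized form of (\ref{interpolation}); and Lemma \ref{consistency}(1). Here $\E(Qf)^{1/2}+\|Qf\|_m\le C(\|f\|+\|\Delta f\|)$ by Lemma \ref{consistency}(1),(5) and (\ref{interpolation}). It follows that
$$\Big|\int_MIu\,(\Delta+\lambda)f\Big|\le C_kr(\|f\|+\|\Delta f\|)\le\frac{C_kr}{\gamma}\|(\Delta+\lambda)f\|.$$
The functions $(\Delta+\lambda)f$ are dense in the orthogonal complement of the eigenspace of $\lambda$. So the component of $Iu$ in this complement has norm at most $C_kr/\gamma$.

For Remark \ref{piecewise}, note that $(u_i-Iu)^2\le4\sum_{j:\,d_{ij}<\rho}a_j(u_i-u_j)^2$ on $V_i$, and $\mu_i\le Ca_ir^n$. Hence (\ref{domination}) with $\omega=1$ gives $\|P^*u-Iu\|^2\le Cr^2\E(u)$.
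\end{proof}

\section{Weights computed from distances}

We place the neighbors of each vertex in $\mathbb R^n$ by means of their Gram matrix, replace the boundary by a hyperplane, and evaluate (\ref{formula}) in this Euclidean model.

\begin{definition}\label{model}
Fix $i$, and let $J_i=\{j:d_{ij}<\rho\}$. For $j,l\in J_i$ put $G_{jl}=\frac12(d_{ij}^2+d_{il}^2-d_{jl}^2)$. Choose $j_1,\dots,j_n\in J_i$ maximizing the determinant of $S=(G_{j_\alpha j_\beta})_{\alpha,\beta=1}^n$, and put
$$y_j=S^{-1/2}(G_{j_\alpha j})_{\alpha=1}^n\in\mathbb R^n.$$
If $t_i>\rho$, let $W_i=\{y:|y|<\rho/2\}$. Otherwise let
$$W_i=\{y:\ |y|<\rho/2,\ t_i+\langle\theta,y\rangle\ge0\},\qquad\theta=S^{-1/2}(t_{j_\alpha}-t_i)_{\alpha=1}^n.$$
Let $p_i^{(i)}(y)$ and $c_{ij}^{(i)}(y)$ be given by (\ref{formula}) with $J=J_i$ and $\sigma_j=|y-y_j|^2/r^2$. On the vertices and edges of $\Gamma$ define
$$m_i'=\int_{W_i}p_i^{(i)}\,dy,\qquad w'_{ij}=\frac12\int_{W_i}c_{ij}^{(i)}\,dy+\frac12\int_{W_j}c_{ji}^{(j)}\,dy.$$
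\end{definition}

The next lemma shows in particular that the definition makes sense. Let $\phi$ be the chart at $x_i$, and write
$$\kappa_i=\kappa(x_i),\qquad z_j=\phi(x_j),\qquad W_i^0=\Omega_{x_i}\cap\{|y|<3r/2\}.$$

\begin{lemma}\label{rigidity}
The matrix $S$ is positive definite. After an orthogonal transformation of the model, $|y_j-z_j|\le Cr\kappa_i$ for all $j\in J_i$, and the symmetric difference of $W_i$ and $W_i^0$ has volume at most $C\kappa_ir^n$.
\end{lemma}

\begin{proof}
By (\ref{distance}),
\begin{equation}\label{gram}
G_{jl}=\langle z_j,z_l\rangle+O(r^2\kappa_i).
\end{equation}
For a unit vector $v\in\mathbb R^n$, one of the points $\pm2rv$ lies in $\Omega_{x_i}$. Its preimage under $\phi$ is within $\varepsilon\le r/2$ of some $x_j$. By (\ref{distance}), $j\in J_i$ and $|\langle z_j,v\rangle|\ge r$. Apply this $n$ times, each time with $v$ orthogonal to the vectors already found. We get $n$ of the vectors $z_j$ with Gram determinant at least $r^{2n}$.

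Let $F$ be the matrix with columns $z_{j_1},\dots,z_{j_n}$. By (\ref{gram}) and the maximality of $\det S$, we have $\det(F^TF)\ge r^{2n}/2$. Since $|z_j|\le4r$, the eigenvalues of $F^TF$ lie in $[cr^2,Cr^2]$, and so do those of $S=F^TF+O(r^2\kappa_i)$. Hence $S^{-1/2}=(F^TF)^{-1/2}+O(\kappa_i/r)$. The matrix $\Theta=(F^TF)^{-1/2}F^T$ is orthogonal, and (\ref{gram}) gives $y_j=\Theta z_j+O(r\kappa_i)$. We transform the model by $\Theta^{-1}$.

If $t_i>\rho$, then $W_i=W_i^0$. Otherwise $t_j-t_i=z_j^n$ by Lemma \ref{chart}, so the transformed vector $\theta$ is $(0,\dots,0,1)+O(\kappa_i)$. The symmetric difference then lies in the slab $|y^n+t_i|\le Cr\kappa_i$.
\end{proof}

\begin{lemma}\label{stability}
Suppose $1\le\sum_{j\in J}a_j\le A$. Then $p_i/a_i$ and $r^2c_{ij}/(a_ia_j)$, as functions of $\sigma\in[0,25]^J$, are bounded by $C$ and are $C$-Lipschitz in the maximum norm.
\end{lemma}

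\begin{proof}
We have $\tau\le26$, so $s_j\le26$ and $\sum a_js_j\ge1/26$. Suppose each $\sigma_j$ changes by at most $\delta$. By the monotonicity of its defining equation, $\tau$ changes by at most $\delta$. So each $s_j$ changes by at most $2\delta$, and $\sum a_js_j$ by at most $2A\delta$. The claim follows from (\ref{formula}).
\end{proof}

\section{Proof of Theorems \ref{main2} and \ref{main3}}

\begin{proof}[Proof of Theorem \ref{main2}]
By Section 3, it suffices to verify (\ref{close}). Fix $i$ and transform the model as in Lemma \ref{rigidity}, which does not change its integrals. Since $\sqrt2<3/2$, the functions $p_i$ and $c_{ij}$ vanish outside $\phi^{-1}(W_i^0)$.

Let $y=\phi(x)\in W_i^0$. Since $3/2+\sqrt2<3$, every $j$ with $s_j(x)>0$ belongs to $J_i$. So $p_i(x)$ and $c_{ij}(x)$ are given by (\ref{formula}) with $J=J_i$ and
$$\sigma_j=\frac{d(x,x_j)^2}{r^2}=\frac{|y-y_j|^2}{r^2}+O(\kappa_i).$$
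These numbers lie in $[0,25]$, as do $|y-y_j|^2/r^2$ for all $|y|<3r/2$. Lemma \ref{stability} gives
$$|p_i(x)-p_i^{(i)}(y)|\le C\kappa_ia_i,\qquad|c_{ij}(x)-c_{ij}^{(i)}(y)|\le C\kappa_ia_ia_jr^{-2}.$$
We integrate over $W_i^0$, using that the Jacobian of $\phi$ is $1+O(\kappa_i)$. We then replace $W_i^0$ by $W_i$, using Lemma \ref{rigidity} and the boundedness in Lemma \ref{stability}. The result is
$$|m_i-m_i'|\le C\kappa_ia_ir^n,\qquad\Big|w_{ij}-\int_{W_i}c_{ij}^{(i)}\,dy\Big|\le C\kappa_ia_ia_jr^{n-2}.$$
Since $\kappa_j\le C\kappa_i$ on edges, (\ref{close}) follows.

Finally, suppose the $d_{jl}$ are known up to $\rho^3$ and the $t_j$ up to $\rho^2$. Then $G_{jl}$ changes by $O(r^4)$, so (\ref{gram}) persists. If the measured value of $t_i$ exceeds $\rho$, we still have $W_i=W_i^0$. Otherwise $t_i\le10r$ and $\kappa_i\ge cr$, so $t_i$ changes by $O(r\kappa_i)$ and $\theta$ by $O(\kappa_i)$. Thus Lemma \ref{rigidity} remains valid, and with it the argument above.
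\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
We hide small oscillations of the boundary between the net points. In the flat cylinder $(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/\mathbb Z)^{n-2}\times\mathbb R$ with coordinates $(y,y',s)$, let $M=\{0\le s\le1\}$. Then $\lambda_1(M)=1$. For a large integer $L$, divide $M$ into $L^n$ congruent boxes $V_i$ by cutting each factor into $L$ equal parts, in such a way that the centers $x_i$ have $y\in\frac{2\pi}L\mathbb Z$.

Fix a smooth $2\pi$-periodic function $\beta$ with $0\le\beta\le\frac12$, which vanishes on $[-1,1]$ and has mean $\bar\beta>0$. Put
$$g(y)=L^{-2}\beta(Ly)\cos2y,\qquad M'=\{0\le s\le1+g(y)\}.$$
We have $|g|\le\frac12L^{-2}$, $|g'|\le C/L$ and $|g''|\le C$. So $M$ and $M'$ are flat, have bounded diameter, and belong to a class $\mathcal M_n(K,i_0)$ independent of $L$. All frequencies of $\beta(Ly)$ are multiples of $L$. Hence for $L\ge5$,
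\begin{equation}\label{moments}
\int_0^{2\pi}g\,dy=\int_0^{2\pi}g\cos y\,dy=0,\qquad\int_0^{2\pi}g\cos2y\,dy=\pi\bar\beta L^{-2}.
\end{equation}

We use the same points $x_i$ in both manifolds. They lie in the slab $\frac1{2L}\le s\le1-\frac1{2L}$, which is convex in the cylinder and contained in $M\cap M'$. So the distances $d_{ij}$ agree.

Next let $x_i$ have height $s$. The vertical segment from $x_i$ meets the upper boundary of $M'$ at height $1$. A point of this boundary at which $g\ne0$ has horizontal distance at least $1/L$ from $x_i$. Its squared distance from $x_i$ is therefore at least
$$L^{-2}+(1-s+g)^2\ge L^{-2}+(1-s)^2-2|g|\ge(1-s)^2.$$
Thus $t_i=\min\{s,1-s\}$ in both manifolds.

By (\ref{moments}), the formula
$$\Psi(y,y',s)=\Big(y+\int_0^yg,\ y',\ \frac{s}{1+g(y)}\Big)$$
defines a diffeomorphism $M'\to M$. It preserves volume and moves points by $O(L^{-2})$. The sets $V_i'=\Psi^{-1}(V_i)$ partition $M'$ and have the same volumes as the $V_i$. Each point of $V_i$ or $V_i'$ is joined to $x_i$, within the respective manifold, by a vertical and a horizontal segment of total length less than $C_2/L$, where $C_2=C_2(n)$. Given a small $\varepsilon$, we take $L=\lceil C_2/\varepsilon\rceil$. Then both nets and both partitions are as required.

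Finally, by (\ref{moments}) the function $\cos y$ has mean zero on $M'$, and so
$$\lambda_1(M')\le\frac{\int_0^{2\pi}(1+g)\sin^2y\,dy}{\int_0^{2\pi}(1+g)\cos^2y\,dy}=\frac{1-\frac12\bar\beta L^{-2}}{1+\frac12\bar\beta L^{-2}}\le\lambda_1(M)-c\,\varepsilon^2.\qedhere$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} R.~Alexander, S.~Alexander, \emph{Geodesics in Riemannian manifolds-with-boundary}, Indiana Univ. Math. J. \textbf{30} (1981), 481--488.

\bibitem{ABB} S.~Alexander, I.~Berg, R.~Bishop, \emph{The Riemannian obstacle problem}, Illinois J. Math. \textbf{31} (1987), 167--184.

\bibitem{AV} S.~Armstrong, R.~Venkatraman, \emph{Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds}, arXiv:2312.08149.

\bibitem{Au} E.~Aubry, \emph{Approximation of the spectrum of a manifold by discretization}, preprint, 2013.

\bibitem{AB} S.~Audet-Beaumont, \emph{A graph discretization of the Steklov and Neumann problems on domains in complete Riemannian manifolds}, arXiv:2611.17491.

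\bibitem{BN} M.~Belkin, P.~Niyogi, \emph{Convergence of Laplacian eigenmaps}, Adv. in NIPS, 2007.

\bibitem{Bh} A.~Bhattacharya, \emph{Dirichlet eigenvalue approximation on manifolds with cylindrical boundary}, arXiv:2603.12371.

\bibitem{BIK} D.~Burago, S.~Ivanov, Y.~Kurylev, \emph{A graph discretization of the Laplace--Beltrami operator}, J. Spectr. Theory \textbf{4} (2014), 675--714.

\bibitem{CT} J.~Calder, N.~Garc\'ia Trillos, \emph{Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs}, Appl. Comput. Harmon. Anal. \textbf{60} (2022), 123--175.

\bibitem{DP} J.~Dodziuk, V.~Patodi, \emph{Riemannian structures and triangulations of manifolds}, J. Indian Math. Soc. \textbf{40} (1976), 1--52.

\bibitem{FCD} E.~Flekk\o y, P.~Coveney, G.~De Fabritiis, \emph{Foundations of dissipative particle dynamics}, Phys. Rev. E \textbf{62} (2000), 2140--2157.

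\bibitem{GLW} Y.~Gao, J.-G.~Liu, N.~Wu, \emph{Data-driven efficient solvers for Langevin dynamics on manifold in high dimensions}, arXiv:2005.12787.

\bibitem{TGHS} N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein, D.~Slep\v{c}ev, \emph{Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator}, Found. Comput. Math. \textbf{20} (2020), 827--887.

\bibitem{Lu} J.~Lu, \emph{Graph approximations to the Laplacian spectra}, arXiv:1910.09224.

\bibitem{O} P.~Omnes, \emph{On the second-order convergence of a function reconstructed from finite volume approximations of the Laplace equation on Delaunay--Voronoi meshes}, ESAIM Math. Model. Numer. Anal. \textbf{45} (2011), 627--650.

\bibitem{PH} J.~W.~Peoples, J.~Harlim, \emph{Spectral convergence of symmetrized graph Laplacian on manifolds with boundary}, arXiv:2110.06988.

\bibitem{PNM} B.~Peters, V.~Niculae, A.~Martins, \emph{Sparse sequence-to-sequence models}, Proc. 57th Annual Meeting of the ACL, 2019.

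\bibitem{SF} G.~Strang, G.~Fix, \emph{An analysis of the finite element method}, Prentice-Hall, 1973.

\end{thebibliography}
\end{document}
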